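\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arccot}{arccot}

\title{\LARGE \bf Monotone PID Tuning for Uncertain Linear Second-Order Plants\\ and a Sharp Limit of Gain Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain mapping of Zhu, Yu and Liu reduces Proportional-Integral-Derivative (PID) tuning to the choice of one parameter $T$, and gives an ultimate error $O(T)$ for each fixed plant. We ask whether this can be improved to a monotone guarantee: advancing the tuning parameter never increases the worst-case ultimate error, whatever the plant. We consider ideal PID control of linear second-order plants with arbitrary stiffness and damping, under disturbances with bounded derivative.

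We first prove that raising the proportional gain never increases the error. If the input gain $\beta$ may lie anywhere in $(0,2)$, a continuously differentiable rule is monotone if and only if $K_I$ is constant and $0\le(2K_I)^{1/3}K_D'\le K_P'$. For a given $\beta$, we obtain necessary conditions and sufficient conditions that differ in one absolute constant. We then prove a lower bound for every continuous rule that recovers prescribed nominal PD poles in the high-gain limit. For large $L$, such a rule amplifies the error by a factor of order at least $L^{1/6}$ on some open-loop unstable plant with coefficients bounded by $L$. The gain mapping with nominal gains $k_p,k_d$ attains this order on $T\le4\beta k_d/k_p$, and from any larger $T$ it can destroy stability. Without pole recovery the obstruction disappears: for $\beta\in(0,2)$, the triple-pole bandwidth rule is monotone exactly when $\beta\ge1/8$.
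\end{abstract}

\section{INTRODUCTION}

A PID loop is often tuned by starting from gains that work and adjusting them, with little knowledge of the plant. It is then useful to know which adjustments cannot make the loop worse. Qualitative tables of the effect of each gain are in common use \cite{Ang}, but they are rules of thumb. The integrated absolute error (IAE) after a load step is inversely proportional to $K_I$ when the error keeps one sign \cite{AH}. That formula does not cover oscillatory loops.

Zhu, Yu and Liu \cite{ZYL} point out the lack of a simple relation, linear or monotone, between the gains and the ultimate error. They use the mapping
\begin{equation}
K_P=k_p+\frac{k_d}{T},\qquad K_I=\frac{k_p}{T},\qquad K_D=k_d+\frac1T, \label{map}
\end{equation}
which splits the controller into a nominal PD part and a disturbance estimator. For a fixed plant and small $T$ they obtain an ultimate bound $O(T)$, and they propose to tune by decreasing $T$. The same formula was derived from active disturbance rejection control by Zhong, Huang and Guo \cite{ZHG}, who give an explicit stability threshold and an $O(T)$ estimate for a class of nonlinear plants. These results provide an upper bound that decreases with $T$, below a threshold depending on the uncertainty. They do not compare the errors at two values of $T$.

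Much more is now known about stability. Following \cite{ZG}, Zhao, Zhu and Guo \cite{ZZG} determine exactly which gains regulate a nonlinear class with given derivative bounds. For performance, \cite{ZhuOpt} finds near-optimal gains by querying a cost and keeping only improvements, and \cite{Pachner} guides tuning by inspection of step responses. The rules in \cite{Gul} make the step response of a known plant monotone in time. We know of no earlier description of the adjustments that are harmless to the ultimate error of every plant at once.

This paper gives such a description for the linear plants of \cite{ZYL} (Theorem 1). It is exact under the input-gain assumption of \cite{ZYL}, and also whenever $K_I$ is constant. We then show that no continuous rule with the pole-recovery property of (\ref{map}) is monotone, even up to a constant factor (Theorem 2). The mapping (\ref{map}) matches this lower bound below an explicit value of $T$ (Theorem 3). Finally, a rule based on Gao's bandwidth parameterization \cite{Gao} is shown to be monotone for input gains in $[1/8,27/8]$, the lower endpoint being exact (Theorem 4). The main difficulty is that the error is the $L^1$ norm of a third-order impulse response, whose zeros are not explicit. We estimate its gradient through the intervals on which the response is negative.

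Throughout, a dot denotes a time derivative and a prime denotes a derivative with respect to the tuning parameter. Subscripts on $U$ and $V$ denote partial derivatives, and $t_+=\max\{t,0\}$. We write $f=\Theta(g)$ if $f/g$ stays between two positive constants in the stated limit.

\section{PROBLEM FORMULATION}

Consider the plant and controller of \cite{ZYL},
\begin{align}
\ddot q&=a_1q+a_2\dot q+\beta u+w,\\
u&=K_P\tilde q+K_D\dot{\tilde q}+K_I\int_0^t\tilde q(\tau)\,d\tau+\ddot q_d,
\end{align}
where $\tilde q=q_d-q$ is the tracking error, $w$ is a disturbance, and $a_1,a_2\in\mathbb R$ are unknown. The input gain $\beta>0$ is written $1+b$ in \cite{ZYL}, where it is subject to the following assumption. We invoke it only where stated.

\textbf{Assumption 1}: $\beta\in(0,2)$.

Differentiating the closed-loop equation gives $p(d/dt)\tilde q=-u_d$, where
\begin{equation}
p(s)=s^3+xs^2+ys+z,\qquad x=\beta K_D-a_2,\quad y=\beta K_P-a_1,\quad z=\beta K_I .
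\end{equation}
The input $u_d=a_1\dot q_d+a_2\ddot q_d+(\beta-1)\dddot q_d+\dot w$ does not depend on the gains. The loop is stable, meaning that $p$ is Hurwitz, if and only if $x>0$ and $xy>z>0$. We put $\gamma=z^{1/3}$.

Let $h$ be the impulse response of $1/p$. For a stable loop, the worst-case ultimate error is
\begin{equation}
U=\sup_{\|u_d\|_\infty\le1}\ \limsup_{t\to\infty}|\tilde q(t)|=\int_0^\infty|h(t)|\,dt .
\end{equation}
This is the usual peak-gain formula. The supremum is approached with $q_d=0$ by letting $\dot w$ run through longer and longer time-reversed pieces of $\sgn h$, smoothed at the jumps. The number $U$ is also the IAE after a unit step in $w$. We set $U=\infty$ if the loop is not stable. Since $\int h=1/z$, we have $U\ge1/z$, with equality exactly when $h\ge0$. A change of time scale gives
\begin{equation}
U(cx,c^2y,c^3z)=c^{-3}U(x,y,z),\qquad c>0. \label{scale}
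\end{equation}

A \emph{tuning rule} is a continuous map $\theta\mapsto(K_P,K_I,K_D)$ on an interval, with $K_I>0$. The gains are constant during each run of the plant. The rule is \emph{monotone for $\beta$} if, for every $(a_1,a_2)\in\mathbb R^2$, the function $\theta\mapsto U\in(0,\infty]$ is nonincreasing. In particular, a monotone rule never destabilizes a stable loop. For (\ref{map}) we fix $k_p,k_d>0$ and take $\theta=1/T$. We study two problems.

P1: which tuning rules are monotone?

P2: how close to monotone can a rule be if it recovers the nominal PD poles, as (\ref{map}) does?

\section{MONOTONE TUNING: CONDITIONS, LIMITS AND A CONSTRUCTION}

\subsection{Two properties of the ultimate error}

The first lemma determines $U$ within a constant factor.

\textbf{Lemma 1}: For a stable loop, put $\delta=y-z/x>0$ and
\begin{equation}
M=\max\left\{\frac1z,\ \frac1{x\delta},\ \frac{\sqrt{x/z}}{\delta}\right\}. \label{M}
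\end{equation}
Then $M\le U\le17M$. Moreover, $M\ge1/(\gamma\delta)$ and $M\ge(z\gamma\delta)^{-1/2}$.

\textbf{Proof}: With $v=\omega^2$ and $v_0=z/x$,
\[
|p(i\omega)|^2=x^2(v-v_0)^2+v(y-v)^2 .
\]
The entries of (\ref{M}) are the values of $1/|p|$ at $v=0,y,v_0$, so $U\ge M$. If $v\le v_0/2$, then $|p|\ge z/2$. If $v\ge(v_0+y)/2$, then $|p|\ge x\delta/2$. In between, $|p|\ge\sqrt{v_0/2}\,\delta/2$. Hence $\sup_\omega1/|p(i\omega)|\le2\sqrt2M$.

For a stable strictly proper system, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values, and each of these is at most the $H_\infty$ norm \cite[Ch.~4]{ZDG}. Thus $U\le12\sqrt2M<17M$. The last two claims follow from $\max\{1/x,\sqrt{x/z}\}\ge1/\gamma$ and $M\ge1/z$. \hfill$\square$

For a polynomial $n=n_2s^2+n_1s+n_0$, define
\[
\Lambda(n)=-(n_2U_x+n_1U_y+n_0U_z).
\]
This is the rate at which $U$ decreases when $p$ moves in the direction $n$. The next lemma is the main technical result and is proved in the Appendix.

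\textbf{Lemma 2}: $U$ is continuously differentiable on the stability region. At every point of this region,
\begin{align}
&\Lambda(s)\ge0,\qquad \Lambda(s^2+\gamma s)\ge0, \label{LA}\\
&\Lambda\big(s^2+\lambda s+2\sqrt{z\lambda}\big)\ge0\quad\text{for all }\lambda\ge4\gamma. \label{LB}
\end{align}
On the other hand, $U_x>0$ at $(x,y,z)=(4,6,4)$.

The first inequality says that raising $K_P$ alone never increases $U$. The last statement says that raising $K_D$ alone can increase it, already for the double integrator with $(K_P,K_I,K_D)=(6,4,4)$.

\subsection{Conditions for monotone tuning}

\textbf{Theorem 1}: Consider a continuously differentiable tuning rule, a gain $\beta>0$, and the condition
\begin{equation}
K_P'\ge0,\qquad K_D'\ge0,\qquad 0\le K_I'\le2\sqrt{\beta K_IK_P'K_D'}. \label{S}
\end{equation}
All inequalities below are required at every $\theta$, with $\gamma=(\beta K_I)^{1/3}$.

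1) The rule is monotone for $\beta$ if (\ref{S}) holds and
\begin{equation}
K_P'\ge\gamma K_D'+\frac{3K_I'}{4\gamma}. \label{suff}
\end{equation}
In particular, (\ref{S}) and $K_P'\ge4\gamma K_D'$ are sufficient.

2) If the rule is monotone for $\beta$, then (\ref{S}) holds and $K_P'\ge c_0\gamma K_D'$, where $c_0>0$ is an absolute constant.

3) If $K_I$ is constant, the rule is monotone for $\beta$ if and only if $0\le\gamma K_D'\le K_P'$.

4) The rule is monotone for all $\beta$ allowed by Assumption 1 if and only if $K_I$ is constant and
\[
0\le(2K_I)^{1/3}K_D'\le K_P'.
\]

\textbf{Proof}: Put $n=x's^2+y's+z'$, so that $U'=-\Lambda(n)$. Condition (\ref{S}) reads $x',y'\ge0$ and $0\le z'\le2\sqrt{zx'y'}$.

1) If $x'=0$, then $n=y's$ and (\ref{LA}) applies. Otherwise normalize $n$ to $s^2+\lambda s+n_0$. If $\lambda\ge4\gamma$, then $n$ is a convex combination of $s^2+\lambda s$ and the polynomial in (\ref{LB}). If $\lambda<4\gamma$, put $\mu=n_0/(4\gamma^2)$. By (\ref{suff}), $\lambda\ge\gamma+3\mu\gamma$, so $0\le\mu<1$, and
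\[
n=(1-\mu)(s^2+\gamma s)+\mu(s^2+4\gamma s+4\gamma^2)+(\lambda-\gamma-3\mu\gamma)s .
\]
In both cases Lemma 2 gives $\Lambda(n)\ge0$. Thus $U$ does not increase while the loop is stable. Since $U\ge1/(xy-z)$, the loop cannot reach the stability boundary.

If (\ref{S}) holds and $K_P'\ge4\gamma K_D'$, then $K_I'\le\gamma K_P'$, and (\ref{suff}) follows.

2) By continuity it suffices to treat an interior $\theta$. At this $\theta$ we may give $(x,y)$ any value by choosing the plant. For $p=(s+\gamma)^3$ we have $U=1/z$, while $U\ge1/z$ at all later parameters. Hence $z'\ge0$.

Now take $x>0$ and $y=z/x$. The plants with $y$ replaced by $y+\epsilon$, $\epsilon>0$, give stable loops, and these must remain stable. Letting $\epsilon\to0$ shows that $xy-z\ge0$ at all later parameters. Therefore
\begin{equation}
\frac zx\,x'+xy'\ge z'\quad\text{for all }x>0. \label{bdry}
\end{equation}
The limits $x\to0$ and $x\to\infty$ give $x',y'\ge0$, and the infimum over $x$ gives (\ref{S}).

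Use (\ref{scale}) to move the point $(4,6,4)$ to a point with $z=1$. Let $(g_2,g_1,g_0)$ be the gradient of $U$ there, so that $g_2>0$. At the corresponding point with $z=\gamma^3$, the inequality $U'\le0$ and (\ref{S}) give
\[
g_2\gamma x'\le|g_1|y'+|g_0|z'/\gamma\le|g_1|y'+2|g_0|\sqrt{\gamma x'y'} .
\]
This implies $y'\ge c_0\gamma x'$ for an absolute constant $c_0>0$.

3) Sufficiency follows from 1), and $x',y'\ge0$ is necessary by 2). Suppose that $y'<\gamma x'$ at an interior $\theta$. Choose $\sigma\in(y'/x',\gamma)$ and the plant with $p=(s+\sigma)^2(s+z/\sigma^2)$, for which $U=1/z$. For real $s$ near $-\sigma$ we have $p(s)\ge0$ and $n(s)>0$. A small increase of $\theta$ therefore turns the double root into a nonreal pair, lying to the right of the third root. Then $h$ changes sign and $U>1/z$, so the rule is not monotone.

4) Letting $\beta\to0$ in (\ref{S}) forces $K_I'=0$. Now apply 3) to all $\beta\in(0,2)$. \hfill$\square$

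Since $U\ge1/(\beta K_I)$, part 4) shows that no such rule can be monotone throughout Assumption 1 and also drive the error to zero. A positive lower bound on $\beta$ is needed. We next show that even exact knowledge of $\beta$ is not enough if the nominal poles are to be recovered.

\subsection{A lower bound for all rules that recover the nominal poles}

Fix $k_p,k_d>0$. We say that a rule on a half-line \emph{recovers the nominal poles} if
\begin{equation}
K_D\to\infty,\qquad K_P/K_D\to k_d,\qquad K_I/K_D\to k_p\qquad(\theta\to\infty). \label{rec}
\end{equation}
By Vieta's formulas, this holds exactly when, for a fixed plant, two closed-loop poles tend to the roots of $s^2+k_ds+k_p$ and the third tends to $-\infty$. This is the slow--fast structure on which \cite{ZYL} is based.

\textbf{Theorem 2}: Let $\beta>0$ and let a tuning rule satisfy (\ref{rec}). There is $c>0$ such that, for every sufficiently large $L$, there are a plant with $a_1,a_2\in(0,L]$ and parameters $\theta<\hat\theta$ with
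\[
U(\theta)<\infty,\qquad U(\hat\theta)\ge cL^{1/6}\,U(\theta).
\]
Here $\theta\to\infty$ as $L\to\infty$.

\textbf{Proof}: Put $\ell=L/(4+4k_d)$ and $m=\lfloor\ell^{1/3}\rfloor$. For $j=0,\dots,m$, let $\theta_j$ be the first parameter at which $\beta K_D=\ell(1+j/m)$. For large $L$ these parameters exist and increase with $j$, and $\theta_0\to\infty$. By (\ref{rec}), $z(\theta_j)=\Theta(\ell)$ uniformly in $j$, and $\beta K_P(\theta_m)-\beta K_P(\theta_0)\le2k_d\ell$. Hence some $j<m$ satisfies
\[
\beta K_P(\theta_{j+1})-\beta K_P(\theta_j)\le2k_d\ell/m .
\]
With $\gamma=z(\theta_j)^{1/3}$, choose
\[
a_2=\beta K_D(\theta_j)-3\gamma,\qquad a_1=\beta K_P(\theta_j)-3\gamma^2 .
\]
Both numbers lie in $(0,L]$ for large $L$. At $\theta_j$ we have $p=(s+\gamma)^3$, so $U(\theta_j)=\Theta(1/\ell)$.

At $\theta_{j+1}$ we have $x\ge\ell/m\ge\ell^{2/3}$ and $y\le3\gamma^2+2k_d\ell/m=O(\ell^{2/3})$. Either this loop is not stable, or Lemma 1 gives $U(\theta_{j+1})\ge\sqrt{x/z}/y\ge c_1\ell^{-5/6}$ with $c_1>0$ independent of $L$. The claim follows in both cases. \hfill$\square$

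\subsection{The amplification of the mapping (\ref{map})}

For (\ref{map}) and a given $\beta$, let $R(T)$ be the supremum of $U(\hat T)/U(T)$ over all $\hat T\in(0,T]$ and all $(a_1,a_2)$ for which the loop is stable at $T$. The next theorem determines $R$ up to absolute constants and shows that the exponent in Theorem 2 is sharp.

\textbf{Theorem 3}: Put
\[
T_*=\frac{4\beta k_d}{k_p},\qquad \gamma=\Big(\frac{\beta k_p}{T}\Big)^{1/3},\qquad \rho=\frac{\gamma}{\sqrt{k_p+k_d\gamma}} .
\]

1) If $T>T_*$, some loop that is stable at $T$ loses stability at a smaller value of $T$. Thus $R(T)=\infty$.

2) If $T\le T_*$, then
\[
\max\{1,\rho/4\}\le R(T)\le34\max\{1,\rho\}.
\]
In particular, $R(T)=\Theta(T^{-1/6})$ as $T\to0$.

3) The supremum of $U(\hat T)/U(T)$ over $\hat T\le T\le T_*$ and over loops stable at $T$ with $|a_1|,|a_2|\le L$ is $\Theta(L^{1/6})$ as $L\to\infty$.

\textbf{Proof}: 1) The derivation of (\ref{bdry}) used only the preservation of stability. Here $(x',y',z')=\beta(1,k_d,k_p)$, so (\ref{bdry}) is equivalent to $k_p^2\le4k_dz$, that is, to $T\le T_*$.

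2) Put $\tau=\beta(1/\hat T-1/T)\ge0$ and mark the quantities at $\hat T$ with a hat. Then
\[
(\hat x,\hat y,\hat z)=(x+\tau,\ y+k_d\tau,\ z+k_p\tau).
\]
For the lower bound take $p=(s+\gamma)^3$ and $\tau=\gamma^2/k_d$. Then $U=\gamma^{-3}$, $\hat\delta\le4\gamma^2$ and $\hat x/\hat z\ge1/(k_p+k_d\gamma)$. Lemma 1 gives $\hat U/U\ge\rho/4$. The choice $\tau=0$ gives $R\ge1$.

For the upper bound, take any loop that is stable at $T$. Since $k_p^2\le4k_d\hat z$,
\begin{equation}
\frac{d\hat\delta}{d\tau}=k_d-\frac{k_p}{\hat x}+\frac{\hat z}{\hat x^2}\ge0. \label{ddelta}
\end{equation}
So the loop stays stable, and the first two entries of (\ref{M}) do not increase. By Lemma 1 it remains to show that the third entry $\hat M_3$ is at most $2\max\{1,\rho\}M$. Note that
\begin{equation}
\hat x/\hat z\le\max\{x/z,\ 1/k_p\}. \label{mediant}
\end{equation}
If $k_p\ge k_d\gamma$, then (\ref{mediant}) and $M\ge1/(\gamma\delta)$ give
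\[
\hat M_3\le\max\{1,\gamma/\sqrt{k_p}\}M\le\max\{1,\sqrt2\rho\}M.
\]
If $k_p<k_d\gamma$, put $x_1=\max\{x,2\gamma\}$. When $\hat x\le2x_1$, we have $\hat M_3\le\max\{\sqrt{2x/z},2/\gamma\}/\delta\le2M$. The derivative (\ref{ddelta}) is at least $k_d/2$ once $\hat x\ge x_1$. So when $\hat x>2x_1$, we have $\hat\delta\ge\delta+k_d\hat x/4\ge\sqrt{\delta k_d\hat x}$, and
\[
\hat M_3\le(z\delta k_d)^{-1/2}\le\sqrt{\gamma/k_d}\,M\le\sqrt2\rho M .
\]

3) The lower bound is Theorem 2. If $\beta/T\le2L$, then $\rho\le\sqrt{\gamma/k_d}=O(L^{1/6})$ and 2) applies. Otherwise $x\ge\beta/(2T)=z/(2k_p)$. Then (\ref{mediant}) gives $\hat M_3\le\sqrt2M$, and the ratio is at most $17\sqrt2$. \hfill$\square$

These results are consistent with the $O(T)$ ultimate bound of \cite{ZYL}, in which the plant is fixed before $T$ tends to zero. The plants constructed here have coefficients of order $1/T$.

\subsection{A monotone rule with vanishing error}

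If pole recovery is given up, the nominal gains may move together with $T$. Substituting $(k_p,k_d,T)=(\theta^2,2\theta,1/\theta)$ in (\ref{map}) gives the triple-pole bandwidth rule
\begin{equation}
(K_P,K_I,K_D)=(3\theta^2,\ \theta^3,\ 3\theta),\qquad\theta>0. \label{bw}
\end{equation}

\textbf{Theorem 4}: The rule (\ref{bw}) is monotone for every $\beta\in[1/8,27/8]$ and for no $\beta<1/8$. Under Assumption 1 it is therefore monotone exactly when $\beta\ge1/8$. For each fixed plant with $\beta\ge1/8$, it gives $U=\Theta(T^3)$ as $T=1/\theta\to0$.

\textbf{Proof}: Condition (\ref{S}) reduces to $9\le72\beta$. Condition (\ref{suff}) reduces to $2\ge\beta^{1/3}+\frac34\beta^{-1/3}$, that is, to $1/2\le\beta^{1/3}\le3/2$. Now apply parts 1) and 2) of Theorem 1. By (\ref{scale}) and continuity, $\theta^3U\to U(3\beta,3\beta,\beta)$, which is finite since $9\beta^2>\beta$. \hfill$\square$

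\section{EXAMPLES}

The following values are consequences of the theorems and involve no simulation.

\emph{Comparing two controllers.} Table I of \cite{ZYL} contains the gains $(K_P,K_I,K_D)=(6,2.5,4.5)$ and $(16,15,6.5)$. The second performs better there under a sinusoidal disturbance. Take $\beta=1$ and join the two by a segment, so that $(K_P',K_I',K_D')=(10,12.5,2)$. Condition (\ref{S}) holds because $12.5<2\sqrt{50}$. Condition (\ref{suff}) reads $10\ge2\gamma+9.375/\gamma$ and holds for all $\gamma\in[1.35,2.47]$, which covers the segment. So the worst-case ultimate error of the second controller is at most that of the first for every $(a_1,a_2)$.

\emph{The range of $T$.} Take $(k_p,k_d)=(1,2)$, as in \cite{ZYL}, and $\beta=1$. By Theorem 1, the mapping is monotone on $8/27\le T\le8$. By Theorem 3, the upper endpoint cannot be raised. The loss at small $T$ is unbounded but grows slowly: the certified value at $T=10^{-6}$ is $R\ge25/\sqrt{201}>1.76$.

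\emph{Loss of stability.} Keep these nominal gains and take $\beta=0.1$ and $a_1=a_2=0$. Then $xy-z=0.01(2\theta-1)(\theta-2)$. As $T$ decreases, the loop is stable for $T>2$, is not stable for $1/2\le T\le2$, and is stable again for $T<1/2$.

\section{CONCLUSIONS}

For linear second-order plants with unrestricted stiffness and damping, single-parameter PID tuning cannot both recover fixed nominal poles and improve the ultimate error monotonically. The unavoidable amplification has order $L^{1/6}$ for coefficients of size $L$, and the gain mapping attains this order on $T\le T_*$. The bandwidth rule is monotone for $1/8\le\beta\le27/8$. One gap remains: for a given $\beta$ and varying $K_I$, the necessary and the sufficient bounds on $K_P'/(\gamma K_D')$ differ by an absolute constant. Delay, measurement noise and nonlinear plants are not covered.

\section*{APPENDIX}

We prove Lemma 2. Symbols introduced here are local to the Appendix.

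\subsection*{A. Reduction and derivative formulas}

On compact subsets of the stability region, $h$ and its parameter derivatives decay exponentially, uniformly in the parameters. The zeros of $h$ are isolated. By dominated convergence, $U$ has continuous partial derivatives $\int(\sgn h)\,\partial h$.

If $h\ge0$ at some point, then $U-1/z$ has a minimum there. Hence $\Lambda(n)=n_0/z^2$, and (\ref{LA}) and (\ref{LB}) hold. This covers the case of three real roots. Otherwise, since both claims are invariant under (\ref{scale}), we may assume that
\[
p=(s+r)\big((s+a)^2+1\big),\qquad a,r>0 .
\]
Put $k=r-a$, $D=1+k^2$ and $E=1+a^2$. Then $z=rE$ and
\begin{equation}
h(t)=e^{-at}\big(e^{-kt}+k\sin t-\cos t\big)/D. \label{h}
\end{equation}
If $k\le0$, then $h\ge0$ because $e^{-kt}\ge1+|k|t$. From now on $k>0$.

Let $\chi=\arccot k\in(0,\pi/2)$, so that $k\sin t-\cos t=\sqrt D\sin(t-\chi)$. Being the convolution of $e^{-rt}$ and $e^{-at}\sin t$, the function $h$ is positive on $(0,\pi]$. Therefore
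\[
I:=\{t:h(t)<0\}\ \subset\ J:=\bigcup_{j\ge0}\big(\pi+\chi+2\pi j,\ 2\pi+\chi+2\pi j\big).
\]
Also $3\pi/2+\chi\in I$. Define
\[
N=2z\int_I|h|\,dt,\qquad G=2\int_Ir^2te^{-rt}\,dt,\qquad V=zU=1+N,\qquad m=\frac1r+\frac{2a}E .
\]
Regard $V$ as a function of $(a,k)$. From (\ref{h}),
\[
\partial_ah=-th,\qquad D\,\partial_kh=\dot h+(a-k)h-te^{-rt}.
\]
Since $h$ vanishes at the ends of each component of $I$, we have $\int_I\dot h=0$. It follows that
\begin{equation}
B:=-V_a=2z\int_I(t-m)|h|\,dt,\qquad V_k=\frac{E}{rD}(N+G)>0. \label{BV}
\end{equation}

For a general $p=(s+r)((s+\sigma)^2+\omega^2)$, the scale-invariant quantity $V$ depends only on $a=\sigma/\omega$ and $k=(r-\sigma)/\omega$. At $\omega=1$, the directions $n=1$, $n=s+r$ and $n=s(s+r)$ move $(r,\sigma,\omega)$ with velocities
\[
\frac{(2,-1,k)}{2D},\qquad(0,0,\tfrac12),\qquad(0,\tfrac12,-\tfrac a2),
\]
respectively. The chain rule for $U=V/z$ gives
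\begin{align}
2z\Lambda(1)&=2V/z-\big[(1+ak)B+(3-k^2)V_k\big]/D, \label{g1}\\
2z\Lambda(s+r)&=2V/E-aB+kV_k, \label{g2}\\
2z\Lambda(s^2+rs)&=EB+(1-ak)V_k=:H. \label{g3}
\end{align}
Taking linear combinations,
\begin{equation}
2zD\Lambda(s)=kH+3rV_k,\qquad 2zD\Lambda(s^2)=(1-ak)H-3r^2V_k. \label{g4}
\end{equation}
For $a=k=1$ we have $p=s^3+4s^2+6s+4$ and $\Lambda(s^2)<0$. This proves the last statement of Lemma 2.

\subsection*{B. Estimates on the negative intervals}

\textbf{Lemma 3}: Let $a,k>0$, $C=re^{-a\chi}\sin\chi$ and $f=2/(e^{\pi a}-1)$. Then:

1) $B\ge0$;

2) if $r^2>E$, then $G\le5N/(6k)$;

3) $N\le Cf$ and $C\le\min\{1,r,D/2\}$;

4) $aEB\le V$ and $aE^2B\le2V$;

5) $G\le\sech^2(\pi a/2)$.

\textbf{Proof}: 1) The function $g=(-h)_+$ vanishes on $[0,\pi]$, and $g(t+2\pi)\ge e^{-2\pi a}g(t)$ by (\ref{h}). Hence $\int(t-\pi)g\ge e^{-2\pi a}\int(t+\pi)g$, that is, $\int tg\ge\pi\coth(\pi a)\int g$. The partial fraction expansion of $\coth$ gives $\pi\coth(\pi a)\ge1/a+2a/E\ge m$.

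2) Since $r^2-E=2kr-D$, we have $1/r<\min\{1,2k\}$. Let $t_1=\inf I$, which lies in $[\pi+\chi,3\pi/2+\chi)$. Then $G\le2(1+rt_1)e^{-rt_1}$. Integrate $p(d/dt)h=0$ over $[t_1,\infty)$, and use $h(t_1)=0$ and $\ddot h+2a\dot h+Eh=e^{-rt}$. This gives
\[
N/2\ge-z\int_{t_1}^\infty h\,dt=-r\dot h(t_1)-e^{-rt_1}.
\]
Put $v=kt_1$. We have $\sin(t_1-\chi)=-e^{-v}/\sqrt D$ and $\cos(t_1-\chi)<0$, so
\[
-e^{rt_1}\dot h(t_1)=\frac{k+\sqrt{De^{2v}-1}}{D}\ge\sqrt{\frac{e^{2v}-1}{D}}\ge\sqrt5\,v .
\]
The last step uses $D\le1+v^2/9$ and
\[
e^{2v}-1\ge2v+2v^2+\tfrac43v^3+\tfrac23v^4\ge5v^2(1+v^2/9).
\]
Consequently,
\[
\frac GN\le\frac{t_1+1/r}{\sqrt5kt_1-1/r}\le\frac{t_1+1}{k(\sqrt5t_1-2)}\le\frac{\pi+1}{k(\sqrt5\pi-2)}<\frac5{6k}.
\]

3) On $J$ we have $-h=\psi-e^{-rt}/D$, where $\psi=-e^{-at}\sin(t-\chi)/\sqrt D>0$. Summing geometric series, and differentiating $\int_J\psi$ in $a$, gives
\begin{equation}
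2z\int_J\psi=Cf,\qquad \frac{\int_Jt\psi}{\int_J\psi}=\chi+\frac{2a}E+\frac{\pi}{1-e^{-\pi a}},\qquad \int_Jre^{-rt}\,dt=\frac{e^{-r\chi}}{1+e^{\pi r}}. \label{ints}
\end{equation}
Thus $N\le Cf$. Clearly $C\le r$. Next use $re^{-r\chi}\le1/(e\chi)$, $\sin\chi\le\chi e^{-\chi^2/6}$ and $k\chi=\chi\cot\chi\le1-\chi^2/3$. These give $C\le e^{-\chi^2/2}\le1$ and
\[
C/D=C\sin^2\chi\le\chi^2e^{-5\chi^2/6}\le6/(5e)<1/2.
\]

4) The number $m_0=2a/E+\min\{\chi,1/r\}$ satisfies $m_0\le m$ and $m_0<\inf J$. By (\ref{BV}) and (\ref{ints}),
\begin{equation}
B\le2z\int_J(t-m_0)\psi\,dt=Cf\left[\frac{\pi}{1-e^{-\pi a}}+\Big(\chi-\frac1r\Big)_+\right]. \label{Bup}
\end{equation}
We claim that $\chi-1/r\le\pi^2a/16$. For $k\ge4/\pi$ this follows from $\chi-1/r\le1/k-1/r\le a/k^2$. For $k\le4/\pi$, convexity of $\arccot$ gives $\chi\le\pi/2-\pi^2k/16$, as this holds at both endpoints. The claim then follows from $\pi/2\le\pi^2r/16+1/r$.

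With $v=\pi a$, and using $v\ge1-e^{-v}$, we obtain
\[
aEB\le C(1+f)\,\frac{v(1+v^2/\pi^2)(1+v^2/16)}{\sinh v}\le C(1+f).
\]
The last step holds because $1/\pi^2+1/16<1/6$ and $16\pi^2>120$. On the other hand,
\[
V\ge1-2z\int_Jh\,dt=1+Cf-\frac{2E}{1+e^{\pi r}}\,e^{-r\chi}\sin^2\chi .
\]
Here $2E\le1+e^{\pi r}$ and $e^{k\chi}\ge1+\cos\chi$, so the subtracted term is at most $e^{-a\chi}(1-\cos\chi)$. Its sum with $C=e^{-a\chi}(\cos\chi+a\sin\chi)$ is at most $e^{-a\chi}(1+a\chi)\le1$. Hence $V\ge C(1+f)\ge aEB$.

For $a\le1$, the second inequality follows from $E\le2$. For $a\ge1$, the function $aE^2f$ decreases, since its logarithmic derivative is below $1+2-\pi$. So (\ref{Bup}) gives
\[
aE^2B\le\frac8{e^\pi-1}\left(\frac\pi{1-e^{-\pi}}+\frac\pi2\right)<2\le2V .
\]

5) Differentiate the last formula in (\ref{ints}) in $r$ with $\chi$ fixed. With $\mu=r\chi$ and $\nu=\pi r/2$, this yields
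\[
G\le\Psi(\mu,\nu):=e^{-\mu}\big[(1+\mu)(1-\tanh\nu)+\nu\sech^2\nu\big].
\]
Both partial derivatives of $\Psi$ are negative for positive arguments. Also,
\begin{equation}
\Psi(\mu,\nu)\cosh^2\nu=e^{-\mu}\big[(1+\mu)e^{-\nu}\cosh\nu+\nu\big]. \label{Psi}
\end{equation}
For equal arguments $t$, the right side is at most $e^{-t}(\cosh t+\sinh t)=1$. Put $\nu_0=\pi a/2$ and $\Delta=\pi k/2$, so that $\nu=\nu_0+\Delta$. If $\mu\ge\nu_0$, then $G\le\Psi(\nu_0,\nu_0)\le\sech^2\nu_0$.

Suppose that $\mu<\nu_0$. Since $1/\chi-\cot\chi$ increases on $(0,\pi/2]$, we have $1/\chi\le k+2/\pi$, and so $\mu\le\nu\le(1+\Delta)\mu$. It follows that (\ref{Psi}) is at most $1+\Delta$. It also follows that $\nu_0+\Delta<(1+\Delta)\nu_0$, that is, $\nu_0>1$. Therefore
\[
\cosh^2\nu\ge e^{2\Delta\tanh1}\cosh^2\nu_0\ge(1+\Delta)\cosh^2\nu_0,
\]
and again $G\le\sech^2\nu_0$. \hfill$\square$

\subsection*{C. Proof of (\ref{LA})}

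Put $d=r-\gamma$. By (\ref{g3}) and (\ref{g4}),
\begin{equation}
2zD\Lambda(s^2+\gamma s)=(D-dk)H-3rdV_k. \label{g5}
\end{equation}
If $r^2\le E$, then $d\le0$ and $ak<1$. Lemma 3 gives $H\ge0$, and both inequalities follow.

Let $r^2>E$. Put $g=\gamma/r<1$ and
\[
\epsilon=r-E/r=2k-D/r=d(1+g+g^2)>0.
\]
We have $g+g^2\ge2g^{3/2}$, $a/r<g^{3/2}=\sqrt E/r$, and $r\le\sqrt{DE}$ by the Cauchy--Schwarz inequality. Hence
\[
\frac{\epsilon(D-dk)}{d}=2+D\Big(g+g^2-\frac ar\Big)\ge2+\frac{D\sqrt E}{r}\ge3 .
\]
By (\ref{g4}) and (\ref{g5}), it now suffices to prove $H\ge r\epsilon V_k$. By (\ref{BV}), this is the inequality
\[
B\ge\Big(\frac{3k}D-\frac2r\Big)(N+G).
\]
Since $B\ge0$, we may assume that the first factor is positive. We have $B\ge(\pi+\chi-m)N$ and $G\le5N/(6k)$, so it is enough to show that
\[
\pi+\chi\ge\frac{3k+5/2}{1+k^2}+\frac{2a}{1+a^2}-\frac1r\Big(1+\frac5{3k}\Big).
\]
For $k\le1$, the subtracted term is at least $8/(3+3a)\ge2a/(1+a^2)$, and the first fraction is at most $13/4<5\pi/4\le\pi+\chi$. For $k\ge1$, use $\chi\ge D^{-1/2}$ and $D\ge2$ to get
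\[
\frac{3k}D+\frac{2a}E+\frac5{2D}-\chi\le\frac32+1+\frac54-\frac1{\sqrt2}<\pi .
\]
This proves (\ref{LA}).

\subsection*{D. Proof of (\ref{LB})}

By (\ref{g2}) and part 4) of Lemma 3, $\Lambda(s+r)\ge0$. It suffices to show that
\[
\Phi:=zrD\,\Lambda\big(s^2+E+4\gamma(s+r)\big)\ge0 .
\]
Indeed, for $\lambda\ge4\gamma$ we then have $\Lambda(s^2+\lambda s+E+\lambda r)\ge0$, while (\ref{LA}) gives $\Lambda(s^2+\lambda s)\ge0$. Since $0\le2\sqrt{z\lambda}\le E+\lambda r$, a convex combination gives (\ref{LB}).

Formulas (\ref{BV})--(\ref{g4}) give
\[
\Phi=(D+2W)V-(W+k^2+ak)\,aEB-\kappa(N+G),
\]
where
\[
W=\frac{2\gamma rD}{E},\qquad \kappa=E\left(1+3a^2+\frac{4ak(1-ak)}D-2\gamma k\right).
\]
Put $\eta=a/\gamma$ and note that $\eta^3\le a^2/E<1$. Part 4) of Lemma 3 gives $aEB\le V$ and $ak\cdot aEB\le2akV/E\le2\gamma kDV/E$. Therefore
\begin{equation}
\Phi\ge(1+W_0)(1+N)-\kappa(N+G),\qquad W_0=\frac{2\gamma aD}E\ge\frac{2a^2}E. \label{Phi}
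\end{equation}

We first bound $\kappa$. The quantity $4ak(1-ak)/D-2\gamma k$ is negative if $ak\ge1$. Otherwise it is at most
\[
(4a-2\gamma)k-4a^2k^2\le\frac{(2\eta-1)_+^2}{4\eta^2}\le0.36\,\eta^4\le\frac{0.36\,a^2}E,
\]
where we used $2\eta-1\le1.2\eta^3$. Thus $\kappa\le\kappa_1:=1+4.36a^2+3a^4$.

Next consider the term in $G$. The power series gives
\[
\cosh^2(\pi a/2)\ge Q:=1+2.46a^2+2.02a^4+0.66a^6,
\]
and
\[
E^2(\kappa_1-Q)=a^2\big(1.9+4.78a^2+3.2a^4-0.34a^6-0.66a^8\big)\le2a^2Q .
\]
By part 5) of Lemma 3 and $1/E\le1-\eta^3$,
\begin{equation}
\kappa_1G-1\le\frac{2a^2}{E^2}=\frac{\eta W_0}{DE}\le\eta(1-\eta^3)W_0\le\frac{W_0}2. \label{Gterm}
\end{equation}

Finally consider the term in $N$. We have
\[
S:=\frac{e^{\pi a}-1}{\pi a}\ge1+1.57a+1.64a^2+1.29a^3+0.81a^4+0.42a^5\ge1+3.5a^2+1.8a^4,
\]
because $1.57a+0.6a^3\ge1.9a^2$ and $0.69a^3+0.42a^5\ge a^4$. Hence
\[
E(\kappa_1-1-W_0)\le2.36a^2+7.36a^4+3a^6\le2.36a^2S .
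\]
Part 3) of Lemma 3 gives $N\le2C/(\pi aS)$. It also gives $C\le r\le\gamma^3$, so that $C/(\gamma D)\le(C/D)^{2/3}\le2^{-2/3}$. Therefore
\begin{equation}
(\kappa_1-1-W_0)N\le\frac{2.36}\pi\,\frac{C}{\gamma D}\,W_0\le\frac{W_0}2. \label{Nterm}
\end{equation}
Substituting (\ref{Gterm}) and (\ref{Nterm}) in (\ref{Phi}) gives $\Phi\ge0$. This completes the proof of Lemma 2. \hfill$\square$

\end{document}
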